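\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cO{{\mathcal O}}
\def\1{{\bf 1}}
\def\uZ{\underline{\theta}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The sharp zero loss threshold in DL]
{On the sharp threshold for zero loss $\cL^2$ minimizers for generic training data in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how many parameters $K$ a Deep Learning (DL) network needs for zero loss on $N$ generic training inputs. For a Baire generic input distribution and independent labels with class probabilities $p_1,\dots,p_Q$, the threshold is $\kappa N$, where $\kappa=(1+\sum_i\frac{p_i}{1-p_i})^{-1}$. For two balanced classes, it is $N/3$. Below the threshold, and along a sequence of sample sizes, the $\cL^2$ cost obeys an explicit positive lower bound, uniformly over all architectures, weights and biases. Above it, wide and deep ReLU networks attain zero loss for every atomless input distribution. For zero loss on almost every configuration of inputs in balanced classes, $N/2+\Theta(\sqrt N)$ parameters are necessary and sufficient, and for one-hot outputs we compute the worst-case minimal cost below this value.
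\end{abstract}

\maketitle

\section{Introduction and Main Results}

We study the number of parameters at which zero loss becomes attainable in Deep Learning (DL) networks with generic training data. Background on the fitting of finite data sets by neural networks can be found in \cite{Baum,CM,Siegel,Sontag,VYS,YY,YSJ,Zhang}. The main theorem of Chen and Mu\~noz Ewald in \cite{CME} states that a ReLU network with $K<QN$ parameters, trained on $N$ inputs in $Q$ classes, has no zero loss minimizer if the distribution of the inputs is generic. Genericity is left informal there, and the cost is not estimated. In the present paper, we prove a quantitative form of this statement in its exact range of validity, which turns out to be smaller than $K<QN$.

We treat two readings of the word generic. For a generic \emph{distribution} of inputs and equally likely classes, the threshold is $K=\frac{Q-1}{2Q-1}N$ (Theorem \ref{thm-main}). For zero loss on almost every \emph{configuration} of inputs in balanced classes, it is $K=N/2+\Theta(\sqrt N)$ (Theorem \ref{thm-config}). For the latter problem, the bounds in \cite{Sontag,YSJ,Zhang} leave the leading constant open. Earlier work is compared with our results in Section \ref{sec-compare}.

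The training inputs are $X=(x_1,\dots,x_N)\in(\R^M)^N$. The reference outputs $y_1,\dots,y_Q\in\R^Q$, with $Q\geq2$, are distinct, and we put $\Delta:=\min_{i\neq k}|y_i-y_k|$. The input $x_j$ carries the label $\omega(j)\in\{1,\dots,Q\}$, and $N_i$ is the size of the $i$-th class.

An \emph{architecture} is a list of hidden dimensions $M_1,\dots,M_L\geq1$. With $M_0=M$ and $M_{L+1}=Q$, the network map $f_{\uZ}:x^{(0)}\mapsto x^{(L+1)}$ is given by
\[
 x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\R^{M_\ell}\quad(1\leq\ell\leq L),
 \qquad x^{(L+1)}=W_{L+1}x^{(L)}+b_{L+1}.
\]
The vector $\uZ\in\R^K$ collects all weights and biases. Vanishing entries are counted, so that the numbers of parameters and of hidden neurons are
\[
 K=\sum_{\ell=1}^{L+1}M_\ell(M_{\ell-1}+1),\qquad U=\sum_{\ell=1}^LM_\ell .
\]
The $\cL^2$ cost is
\[
 \cC[\uZ]=\frac1{2N}\sum_{j=1}^N|f_{\uZ}(x_j)-y_{\omega(j)}|^2 .
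\]

We say that $\sigma$ is of \emph{ReLU type} if $\sigma(\xi)=\max\{0,\xi\}$ outside a bounded interval. This includes the smoothed ramp functions of \cite{CME}. We say that $\sigma$ is \emph{tame} if it is definable in an o-minimal expansion of the real field \cite{vdD}. ReLU and its piecewise polynomial smoothings are tame, and so are $\tanh$ and softplus, by \cite{Wilkie}. We write $K_*:=K-U$ if $\sigma$ is ReLU, and $K_*:=K$ otherwise. In both cases, $K/2\leq K_*\leq K$.

\subsection{Comparison model}

We will compare the network with a combinatorial model. Let $w=(w_1,\dots,w_N)$ be a word over a finite alphabet. A \emph{change} is a pair $\{j-1,j\}$ with $w_{j-1}\neq w_j$, and
\[
 \nu(w):=\text{the largest number of pairwise disjoint changes in }w .
\]
Reading $w$ from the left, we \emph{mark} the position $j\geq2$ if $\{j-1,j\}$ is a change and $j-1$ is unmarked.

\begin{lemma}\label{lem-word}
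{\rm(i)} Every change contains exactly one mark, and there are $\nu(w)$ marks.

{\rm(ii)} Inserting a letter increases $\nu$ by $0$ or $1$. Hence, deleting one letter and inserting another alters $\nu$ by at most $1$.

{\rm(iii)} The maximum of $\nu$ over all rearrangements of $(\omega(1),\dots,\omega(N))$ is
\[
 m_\omega:=\min\{\lfloor N/2\rfloor,\;N-\max_iN_i\}.
\]
\end{lemma}

\begin{proof}
(i) By construction, every change contains a mark, and no two marks are adjacent. The first fact shows that there are at least $\nu(w)$ marks. By the second, the changes $\{j-1,j\}$ with $j$ marked are disjoint, so there are at most $\nu(w)$.

(ii) A letter inserted into the middle of a change differs from one of its two neighbors, so $\nu$ does not decrease. Deleting a letter destroys at most one member of a disjoint family of changes.

(iii) Fix a largest class. Every change contains a letter from another class, so $\nu\leq m_\omega$. If $\max_i N_i\geq N/2$, pair each letter outside the largest class with a letter inside it. Otherwise, sort the letters, and pair the $j$-th with the $(j+\lceil N/2\rceil)$-th for $j\leq\lfloor N/2\rfloor$. Either way, we get $m_\omega$ disjoint pairs of different letters, which we place side by side.
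\end{proof}

For a probability vector $p=(p_1,\dots,p_Q)$ with positive entries, we define
\[
 \kappa(p):=\Big(1+\sum_{i=1}^Q\frac{p_i}{1-p_i}\Big)^{-1},\qquad
 \kappa_Q:=\kappa\big(\tfrac1Q,\dots,\tfrac1Q\big)=\frac{Q-1}{2Q-1}.
\]

\begin{lemma}\label{lem-random}
{\rm(i)} If $w_1,\dots,w_N$ are independent with law $p$, then $\E\nu(w)=\kappa(p)N+O(1)$, with a constant depending only on $p$.

{\rm(ii)} Let $(t_j,\omega(j))$, $j=1,\dots,N$, be i.i.d.\ in $\R\times\{1,\dots,Q\}$, with any joint law for which $t_j$ has no atoms. If $w$ lists the labels by increasing $t_j$, then $\E\nu(w)\leq\kappa_QN+\sqrt N+Q$.

In both cases, $\P\big(\pm(\nu-\E\nu)\geq s\big)\leq e^{-2s^2/N}$ for $s>0$ and either sign.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-word}(ii), replacing one of the $N$ independent variables alters $\nu$ by at most $1$. The tail bound is therefore the bounded differences inequality \cite{McD}.

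While a word is being read, let the state be $0$ at the start and after a marked position, and let it be $i$ after an unmarked position with letter $i$. From state $0$, the letter $i$ leads to state $i$. From state $i$, the letter $i$ leads to state $i$, while every other letter is marked and leads to state $0$.

(i) The states form an irreducible aperiodic Markov chain. Its stationary law satisfies $\pi_i=p_i(\pi_0+\pi_i)$ for $i\geq1$, whence $\pi_0=\kappa(p)$. Since $\nu$ counts the returns to $0$, the claim follows from geometric convergence to the stationary law.

(ii) After applying $N$ times the distribution function, we may assume that $t_j$ is uniform on $[0,N]$. Let $p_i(t)$ be the conditional probability of the label $i$ given $t$. We replace the sample size by an independent Poisson variable $N'$ with mean $N$. By Lemma \ref{lem-word}(ii), this alters $\E\nu$ by at most $\E|N'-N|\leq\sqrt N$.

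Now the letter $i$ arrives at rate $p_i(t)$. The state probabilities $\pi_i(t)$ are absolutely continuous, $\pi_0(0)=1$, and for almost every $t$,
\[
 \dot\pi_i=p_i\pi_0-(1-p_i)\pi_i\quad(i\geq1),\qquad
 \dot\pi_0=r-\pi_0,\qquad r:=\sum_{i=1}^Q(1-p_i)\pi_i\geq0 .
\]
The expected number of marks is $I:=\int_0^Nr\,dt$, and $\int_0^N\pi_0\,dt\leq I+1$. The functions $u_i:=\pi_0+\pi_i$ lie in $[e^{-t},1]$ and satisfy $\dot u_i=r-(1-p_i)u_i$. Put $\gamma:=1-1/Q$ and $G:=(u_1\cdots u_Q)^{1/Q}$. The inequalities between the harmonic, geometric and arithmetic means give
\[
 \dot G=r\,\frac GQ\sum_{i=1}^Q\frac1{u_i}-\gamma G\geq r-\gamma G,
 \qquad G\leq\frac1Q\sum_{i=1}^Qu_i=1-\gamma+\gamma\pi_0 .
\]
Since $G(N)\leq1=G(0)$, integration yields $I\leq\gamma(1-\gamma)N+\gamma^2(I+1)$. Thus,
\[
 I\leq\frac{\gamma}{1+\gamma}N+\frac{\gamma^2}{1-\gamma^2}\leq\kappa_QN+Q.\qedhere
\]
\end{proof}

\subsection{Dependence of the minimal cost on $K$ and $\nu$}

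We next show that one parameter pays for exactly one disjoint change, up to terms of lower order.

\subsubsection{The case above the threshold}

We call the training data \emph{$m$-admissible} if for some $v\in\R^M$, the numbers $v\cdot x_j$ are distinct, and the labels, listed by increasing $v\cdot x_j$, form a word $w$ with $\nu(w)\leq m$. No separation of the inputs is required. Up to the end of the proof of Theorem \ref{thm-upper}, all constants are absolute.

We build a ReLU network in which no preactivation vanishes on a training input. All identities below are meant on the training inputs only. A layer \emph{provides} a quantity $\lambda$ if $\lambda$ is an affine function of the output of that layer. In this case, one neuron of the next layer can store $\lambda$, after a large constant has been added. Moreover, two neurons of the next layer provide the \emph{comparison}
\[
 \1[\lambda>0]=\delta^{-1}\big(\sigma(\lambda-\delta)-\sigma(\lambda-2\delta)\big),
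\]
where $2\delta>0$ is smaller than all positive values of $\lambda$. The same holds for $\1[\lambda\geq0]=1-\1[-\lambda>0]$. Unused neurons have zero weights and bias $1$.

Fix $d\in\N$. A \emph{narrow} layer has $d+14$ neurons. They store six scalar registers $t,o,u,q,a,b$ and a vector register $\phi\in\R^d$, and the remaining eight are auxiliary. A \emph{wide} layer has $n\geq2$ further neurons. A wide layer followed by a narrow one can thus add linear combinations of $\lfloor n/2\rfloor$ comparisons to the registers. The following lemma stores one real number per weight in a chain of wide layers.

\begin{lemma}\label{lem-table}
Let $n\geq2$ be a multiple of $d$, let $P\in\N$ and $R\leq Pn^2/d$, and let $F:\{0,\dots,R-1\}\to\R^d$. Suppose that the register $u$ of a narrow layer takes values in $\{0,\dots,R-1\}$. Then $F(u)$ can be written into the register $\phi$ of a later narrow layer, leaving $t,o,u$ unchanged, by means of $P+1$ consecutive wide layers and $O(1+P/n)$ other layers. No other two wide layers are adjacent, and the list of widths depends only on $d,n,P$.
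\end{lemma}

\begin{proof}
Let $B=n/d$, and write
\[
 u=(q-1)nB+(a-1)B+(b-1),\qquad 1\leq q\leq P,\quad1\leq a\leq n,\quad1\leq b\leq B .
\]
We obtain $q$ from $P-1$ comparisons, then $a$ from $n-1$ comparisons, and then $b$ as an affine function. This takes $O(1+P/n)$ layers. We regard $F$ as a function of $(q,a,b)$, equal to zero where it is not yet defined, and in particular for $b=0$.

For $1\leq\ell\leq P+1$, let $s_\ell:=a\1[q=\ell]+db\,\1[q=\ell-1]$, an integer in $[0,n]$. It is a signed sum of four terms of the form
\[
 \lambda\1[q\geq k]=\sigma\big(\lambda+4n(q-k+\tfrac12)\big)-\sigma\big(4n(q-k+\tfrac12)\big),
 \qquad\lambda\in\{a,db\}.
\]
We insert two narrow layers, followed by a chain of $P+1$ wide layers. The auxiliary neurons of the layer preceding the $\ell$-th member of the chain are used to provide $s_\ell$. The $n$ further neurons of the $\ell$-th member are
\[
 z^\ell_i=\sigma\big(s_\ell-i+\tfrac12+\eta(V_{\ell-1}z^{\ell-1})_i\big),\qquad i=1,\dots,n,
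\]
where $z^0=0$ and $V_0=0$. To define $V_1,\dots,V_P\in\R^{n\times n}$, put $\zeta(s):=(\sigma(s-i+\frac12))_{i=1}^n$. The vectors $\zeta(1),\dots,\zeta(n)$ form a triangular basis of $\R^n$, so we may prescribe
\[
 (V_q\zeta(a))_{(b-1)d+c}=F_c(q,a,b)-F_c(q,a,b-1)
\]
for all $q,a,b$ and $1\leq c\leq d$. We take $\eta>0$ so small that $|\eta V_\ell z|_\infty\leq\frac14$ for all $\ell$ and all $z\in[0,n]^n$.

By induction on $\ell$, we have $z^\ell\in[0,n]^n$, and the preactivation of $z_i^\ell$ is positive for $i\leq s_\ell$ and negative for $i>s_\ell$. Therefore, $z^\ell=0$ for $\ell\notin\{q,q+1\}$, while
\[
 z^q=\zeta(a),\qquad z_i^{q+1}=\zeta(db)_i+\eta\,\1[i\leq db]\,(V_q\zeta(a))_i .
\]
Define $S:\R^n\to\R^d$ by $(Sz)_c=\sum_{i\equiv c\bmod d}z_i$. By telescoping,
\[
 \sum_{\ell=1}^{P+1}Sz^\ell=S\zeta(a)+S\zeta(db)+\eta F(u).
\]
We accumulate the left hand side in $\phi$. Two more wide layers, each placed between narrow ones, provide $\zeta(a)$ and $\zeta(db)$. Subtracting their contributions and dividing by $\eta$ gives $F(u)$.
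\end{proof}

\begin{theorem}\label{thm-upper}
There is an absolute constant $C$ such that the following holds for every $\sigma$ of ReLU type and every integer $m\geq0$.

{\rm(i)} There is an architecture, depending only on $m$ and $Q$, with
\[
 K\leq m+M+C(Q\sqrt m+Q^2),
\]
which attains zero loss on all $m$-admissible training data.

{\rm(ii)} The architecture $M_1=\dots=M_L=W\geq2Q$ attains zero loss on all $m$-admissible training data, provided that
\begin{equation}\label{eq-rect}
 m\leq W^2L\Big(1-\frac C{\sqrt W}-\frac{CQ^2\log(2L)}{L}\Big).
\end{equation}
\end{theorem}

\begin{proof}
It suffices to construct a ReLU network with nonvanishing preactivations. Indeed, multiplying $W_1,b_1,\dots,b_L$ by a large number and dividing $W_{L+1}$ by it preserves the outputs, and moves all preactivations into the region where $\sigma$ agrees with ReLU.

\smallskip\noindent\emph{Reduction to counting.}
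The first layer has one neuron, which stores $t=v\cdot x$. Let $t_1<\dots<t_N$ be its values. To each marked position $k$ of $w$, we associate the threshold $\tau=t_k$, and the integers $\alpha_\tau=w_k-w_{k-1}$ and $\beta_\tau=w_{k+1}-w_k$, with $\beta_\tau=0$ if $k=N$. By Lemma \ref{lem-word}(i),
\begin{equation}\label{eq-label}
 w_j=w_1+\sum_\tau\big(\alpha_\tau\1[t_j\geq\tau]+\beta_\tau\1[t_j>\tau]\big).
\end{equation}
Adding thresholds beyond $t_N$ with $\alpha_\tau=\beta_\tau=0$, we arrange that there are exactly $m$ of them. The \emph{type} $(\alpha_\tau,\beta_\tau)$ takes at most $T:=4Q^2$ values. We will partition the thresholds into blocks, each of a single type, and add up \eqref{eq-label} block by block in the register $o$. A last hidden layer of width $2Q-2$ then provides the required output $y_1+\sum_{i\geq2}(y_i-y_{i-1})\1[o\geq i]$.

\smallskip\noindent\emph{Evaluation of one block.}
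A block $\tau_1<\dots<\tau_k$ of type $(\alpha,\beta)$ contributes $(\alpha+\beta)\rho-\beta e$, where $\rho=\#\{l:\tau_l\leq t\}$ and $e=\#\{l:\tau_l=t\}$. We find $\rho$ and $e$ by a search in base $r:=d+1$. Extend $(\tau_l)$ to an infinite increasing sequence by values beyond $t_N$. Let $h$ be minimal with $r^h>k$, and put $u_i=\lfloor\rho/r^i\rfloor$, so that $u_h=0$ and $u_0=\rho$. For $0\leq i<h$, define the table
\[
 F^i_c(u):=\tau_{(ru+c)r^i},\qquad1\leq c\leq d,\quad0\leq u<R_i:=\lfloor k/r^{i+1}\rfloor+1 .
\]
Since $t\geq\tau_l$ is equivalent to $\rho\geq l$, we have
\[
 u_i=ru_{i+1}+\sum_{c=1}^d\1[t\geq F^i_c(u_{i+1})],\qquad
 e=\sum_{i=0}^{h-1}\sum_{c=1}^d\1[t=F^i_c(u_{i+1})].
\]
For the second identity, note that $t=\tau_l$ forces $l=\rho$. If $\rho\geq1$, this index occurs exactly once, namely at the lowest nonzero digit of $\rho$ in base $r$.

Hence, the block is evaluated in $h$ rounds $i=h-1,\dots,0$. Each round consists of one application of Lemma \ref{lem-table}, followed by the $2d$ comparisons $\1[t\geq\phi_c]$ and $\1[t>\phi_c]$. The total size of the tables is
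\begin{equation}\label{eq-size}
 \sum_{i=0}^{h-1}dR_i\leq k+hd .
\end{equation}

\smallskip\noindent\emph{Proof of {\rm(i)}.}
We take $d=1$, and in round $i$, we take $P=1$ and $n=\lceil\sqrt{R_i}\rceil+1$. The round has $O(1)$ layers and only one pair of adjacent wide layers, so it uses $R_i+O(\sqrt{R_i})$ parameters. By \eqref{eq-size} and $h\leq1+\log_2k$, a block of size $k$ uses at most $k+O(\sqrt k)$ parameters.

If $m'>0$ thresholds remain, some type occurs at least $k=\lceil m'/T\rceil$ times among them, and we remove a block of exactly this size. The sequence of block sizes, and with it the architecture, depends only on $m$ and $Q$. Moreover,
\[
 \sqrt{m'}-\sqrt{m'-k}\geq\frac{k}{2\sqrt{m'}}\geq\frac{\sqrt k}{2\sqrt T},
\]
so the square roots of the block sizes add up to at most $4Q\sqrt m$. The first and last layers contribute $M+O(Q^2)$ parameters.

\smallskip\noindent\emph{Proof of {\rm(ii)}.}
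By \eqref{eq-rect}, $W\geq C^2$, so we may assume that $W$ is large. Let $d=\lfloor\sqrt W\rfloor$, and let $n$ be the largest multiple of $d$ with $n+d+14\leq W$. Then $n=W-O(\sqrt W)$. We form one block for each type that occurs, and take $P=\lceil dR_i/n^2\rceil$ in round $i$. That round has $(1+O(1/n))P+O(1)$ layers. Since $k\leq W^2L$ and $r\geq\sqrt W$, we have $h\leq5+\log_2L$. By \eqref{eq-size}, the total number of layers is at most
\[
 \big(1+O(W^{-1/2})\big)\frac m{W^2}+O\big(Q^2\log(2L)\big).
\]
This is at most $L$ if $C$ is large enough. We fill up the width with unused neurons, and the depth with layers that copy the registers.
\end{proof}

\subsubsection{The case below the threshold}

Let $\sigma$ be tame, and let ``definable'' refer to the corresponding o-minimal structure. We use the following facts from \cite[Chapters 3 and 4]{vdD}. Every definable subset of $\R^n$ is a union of cells of a finite cylindrical cell decomposition, and its boundary has dimension less than $n$. Projections do not raise dimension. A definable set with fibres of dimension at most $l$ over a base of dimension $k$ has dimension at most $k+l$.

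A \emph{gauge} is a continuous nondecreasing function $g$ on $[0,\infty)$ with $g(t)\geq t+1$. A sequence $(\xi_1,\dots,\xi_n)$ is \emph{$g$-rapid} if $\xi_i\geq g(\xi_{i-1})$ for all $i$, where $\xi_0:=0$. A sequence of vectors is $g$-rapid if the concatenation of their coordinates is. This property passes to subsequences and to smaller gauges.

\begin{lemma}\label{lem-rapid}
If $Z\subset\R^n$ is definable and $\dim Z<n$, then there is a gauge $g$ such that $Z$ contains no $g$-rapid point.
\end{lemma}

\begin{proof}
For $n=1$, the set $Z$ is finite. For $n>1$, take a cell decomposition adapted to $Z$, and let $Z'$ be the union of the non-open cells of the induced decomposition of $\R^{n-1}$. By induction, $Z'$ contains no $g'$-rapid point for some gauge $g'$.

Over each open cell of $\R^{n-1}$, the set $Z$ is a finite union of graphs of continuous functions. Hence, $h(\xi'):=\max(\{0\}\cup\{s:(\xi',s)\in Z\})$ is continuous on $\R^{n-1}\setminus Z'$. The $g'$-rapid points $\xi'$ with $\xi_{n-1}\leq t$ form a compact subset of this set, on which $h$ is bounded by some $H(t)<\infty$, nondecreasing in $t$. Any gauge $g>\max\{g',H\}$ has the required property.
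\end{proof}

For $a\in\R^M$ and $z\in(0,\infty)^M$, let $\psi_a(z):=a+(1/z_1,\dots,1/z_M)$. The map $\psi_a$ is injective and open, and $\psi_a(z)$ is close to $a$ when all coordinates of $z$ are large.

\begin{theorem}\label{thm-lower}
Let $\sigma$ be tame, $n\in\N$, and $A\subset\R^M$ finite. Let $\chi$ be a map from $\R^Q$ to a finite set, with semialgebraic fibres. Then there is a gauge $g$ with the following property. Suppose that $(z_1,\dots,z_{N'})$ is $g$-rapid, that $x_j=\psi_{a_j}(z_j)$ with $a_j\in A$, and that $a_j\neq a_{j+1}$ for at most $J$ indices $j$. Then, for every architecture with $K\leq n$ and every $\uZ$, the word $\hat w:=(\chi(f_{\uZ}(x_j)))_{j=1}^{N'}$ satisfies
\begin{equation}\label{eq-nu}
 \nu(\hat w)\leq K_*+J .
\end{equation}
In particular, if $\chi(y)$ is the least index of a reference output nearest to $y$, then for every word $w$ of labels,
\begin{equation}\label{eq-cost}
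 \sum_{j=1}^{N'}|f_{\uZ}(x_j)-y_{w_j}|^2\geq\frac{\Delta^2}4\big(\nu(w)-K_*-J\big).
\end{equation}
\end{theorem}

\begin{proof}
Fix an architecture. All of its network maps are realized by parameters in a definable set $\Theta$ of dimension $K_*$. This needs proof only for ReLU. There, we proceed layer by layer, and use positive homogeneity to give the vector of incoming weights and bias of each hidden neuron unit length. A zero vector is replaced by zero weights and bias $-1$. This removes one dimension per hidden neuron.

Let $m=K_*+1$. Fix points $a^1,\dots,a^m\in A$ and values $c^1,\dots,c^m$ of $\chi$, and define
\begin{align*}
 E_i(\uZ)&:=\{z\in(0,\infty)^M:\chi(f_{\uZ}(\psi_{a^i}(z)))=c^i\},\\
 Z&:=\bigcup_{\uZ\in\Theta}\partial E_1(\uZ)\times\dots\times\partial E_m(\uZ)\;\subset\R^{mM}.
\end{align*}
Then $Z$ is definable, and $\dim Z\leq K_*+m(M-1)<mM$. There are finitely many architectures with $K\leq n$, and finitely many choices of the $a^i$ and $c^i$ for each. By Lemma \ref{lem-rapid}, there is one gauge $g$ such that none of the resulting sets $Z$ contains a $g$-rapid point.

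Suppose that \eqref{eq-nu} fails. Then $\hat w$ has $m$ disjoint changes $\{j_i,j_i+1\}$, with $j_1<\dots<j_m$, such that $a_{j_i}=a_{j_i+1}=:a^i$. Let $c^i=\hat w_{j_i}$. For fixed $i$, write $\xi=z_{j_i}$ and $\xi'=z_{j_i+1}$, so that $\xi\in E_i(\uZ)$ and $\xi'\notin E_i(\uZ)$. We join $\xi$ to $\xi'$ by raising one coordinate at a time, beginning with the last. This path meets $\partial E_i(\uZ)$ in a point
\[
 \zeta_i=(\xi_1,\dots,\xi_{k-1},s,\xi'_{k+1},\dots,\xi'_M),\qquad\xi_k\leq s\leq\xi'_k .
\]
By monotonicity of $g$, the point $\zeta_i$ is $g$-rapid. Its coordinates lie between the first coordinate of $z_{j_i}$ and the last coordinate of $z_{j_i+1}$. Since $j_i+1<j_{i+1}$, the whole sequence $(\zeta_1,\dots,\zeta_m)\in Z$ is $g$-rapid, which is a contradiction.

Finally, let $\chi$ select a nearest output. By \eqref{eq-nu} and Lemma \ref{lem-word}(ii), the words $w$ and $\hat w$ differ in at least $\nu(w)-K_*-J$ positions. At each of them, $|f_{\uZ}(x_j)-y_{w_j}|\geq\Delta/2$.
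\end{proof}

\subsection{Generic training data}

From here on, the constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $M$, $Q$ and $p$.

\subsubsection{Generic configurations}

We first keep the label map $\omega$ fixed, and equip $(\R^M)^N$ with Lebesgue measure.

\begin{theorem}\label{thm-config}
{\rm(i)} For tame $\sigma$, there is a nonempty open set of configurations $X$ on which every architecture satisfies
\[
 \inf_{\uZ}\cC[\uZ]\geq\frac{\Delta^2}{8N}(m_\omega-K_*).
\]

{\rm(ii)} Let $K_\omega$ be the least number of parameters of a ReLU architecture that attains zero loss for almost every $X$. Then
\[
 m_\omega+\sqrt{m_\omega}-M-Q\;\leq\;K_\omega\;\leq\;m_\omega+M+C(Q\sqrt{m_\omega}+Q^2).
\]
The same bounds hold if zero loss is required on a dense set, or on all configurations of distinct inputs. In particular, $K_\omega=N/2+\Theta(\sqrt N)$ as $N\to\infty$ if no class contains more than half of the inputs.

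{\rm(iii)} Let $y_1,\dots,y_Q$ be the standard basis of $\R^Q$, and let $N_1=\dots=N_Q$. For $K\geq M+2Q+1$, let $\cC_K(X)$ be the infimum of the cost over all ReLU networks with at most $K$ parameters. Then, uniformly in $K$,
\[
 \esssup_X\,\cC_K(X)=\frac{Q-1}{2Q}\Big(1-\frac{2K}N\Big)_++O(N^{-1/2}).
\]
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem-word}(iii), we may number the inputs so that their labels form a word with $\nu=m_\omega$. We apply \eqref{eq-cost} with $A=\{0\}$, $J=0$ and $n=2N$. The set of $g$-rapid sequences has nonempty interior, and $\psi_0$ is open. For $K>2N$, the claim is trivial.

(ii) All configurations of distinct inputs are $m_\omega$-admissible, so the upper bound follows from Theorem \ref{thm-upper}(i). Conversely, zero loss on a dense set requires $K\geq m_\omega+U$, by (i). Since $K\leq(U+Q)(U+M+1)\leq(U+M+Q)^2$, we then have $U\geq\sqrt{m_\omega}-M-Q$.

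(iii) For the lower bound, we number the inputs so that the labels run cyclically through $1,\dots,Q$. Let $\chi$ clip each coordinate to $[0,1]$, and round it down to a multiple of $1/N$. Then $|\chi(y)-y_i|^2\leq|y-y_i|^2+2Q/N$ for all $y$ and $i$. By \eqref{eq-nu}, there is a nonempty open set of configurations on which $\nu(\hat w)\leq K$ for all networks in question. By Lemma \ref{lem-word}(i), $\hat w$ then splits into at most $2K+1$ intervals on which it is constant.

Consider such an interval, of length $s\equiv\rho\bmod Q$ with $0\leq\rho<Q$, and let $s_i$ count the occurrences of the label $i$ in it. The sum of squared errors of any constant on this interval is at least
\[
 s-\frac1s\sum_{i=1}^Qs_i^2=s\Big(1-\frac1Q\Big)-\frac\rho s\Big(1-\frac\rho Q\Big)\geq(s-1)\Big(1-\frac1Q\Big).
\]
Summation gives $\cC_K(X)\geq\frac{Q-1}{2Q}(1-\frac{2K+1}N)-\frac QN$.

For the upper bound, we order the distinct inputs by an injective linear projection. We give all but the first $2m$ of them a new label, with output $\bar y=\frac1Q\sum_iy_i$. The new data are $m$-admissible. Theorem \ref{thm-upper}(i) applies to them with $Q+1$ labels, as its proof does not require the number of labels to equal the output dimension. On the original data, the resulting network has cost $\frac{Q-1}{2Q}(1-\frac{2m}N)_+$. It has at most $K$ parameters for a suitable $m=\min\{K,N\}-O(\sqrt N)$. If this value of $m$ is negative, the constant network $\bar y$ suffices.
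\end{proof}

\subsubsection{Generic distributions}

Now let $x_1,x_2,\dots$ be i.i.d.\ with law $\mu$, and let $\omega(1),\omega(2),\dots$ be i.i.d.\ with law $p$, independently of the inputs. The first $N$ pairs form the training set. The Borel probability measures on $\R^M$ form a Polish space in the weak topology, and a property is \emph{generic} if it holds on a dense $G_\delta$ set. We consider the event that
\begin{equation}\label{eq-main}
 \inf_{\uZ}\cC[\uZ]\geq\frac{\Delta^2}8\Big(\kappa(p)-\epsilon-\frac KN\Big)
 \quad\text{for every architecture.}
\end{equation}
The following is our main result.

\begin{theorem}\label{thm-main}
{\rm(i)} Let $\sigma$ be tame. A generic law $\mu$ is atomless, and admits a deterministic sequence $n_k\to\infty$ such that almost surely, \eqref{eq-main} holds with $N=n_k$ and $\epsilon=1/k$ for all large $k$.

{\rm(ii)} Let $\sigma$ be tame. There is a dense set $\cD$ of atomless laws such that for all $\mu\in\cD$ and $\epsilon>0$, almost surely, \eqref{eq-main} holds for all large $N$.

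{\rm(iii)} Let $\sigma$ be of ReLU type. There is a sequence of architectures with
\[
 K\leq\kappa(p)N+O(\sqrt{N\log N})
\]
which, for every atomless $\mu$, almost surely attains zero loss for all large $N$. So does every sequence of architectures with $M_1=\dots=M_L=W$, where $W,L\to\infty$ and $\liminf K/N>\kappa(p)$.

{\rm(iv)} Assume only that the pairs $(x_j,\omega(j))$ are i.i.d.\ with an atomless input law, so that the labels may depend on the inputs. Then {\rm(iii)} holds with $\kappa_Q$ in place of $\kappa(p)$.
\end{theorem}

\begin{proof}
We begin with (iii) and (iv). Since $x_1\neq x_2$ almost surely, Fubini's theorem yields a vector $v$ with $v\cdot x_1\neq v\cdot x_2$ almost surely. Thus, $v\cdot x_1$ has no atoms. By Lemma \ref{lem-random}, the data are $m$-admissible with probability at least $1-N^{-2}$, for some $m=\kappa N+O(\sqrt{N\log N})$ that does not depend on $\mu$. Here, $\kappa=\kappa(p)$ in (iii), and $\kappa=\kappa_Q$ in (iv). The claims follow from Theorem \ref{thm-upper} and the Borel--Cantelli lemma, since $K=(1+o(1))W^2L$ as $W,L\to\infty$.

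\smallskip\noindent\emph{Construction of $\cD$.}
Fix a finitely supported law $\sum_{k=1}^{J_0}\lambda_k\delta_{a_k}$ with $\lambda_k>0$, and arbitrarily small disjoint open balls $B_k\ni a_k$. We construct a law $\mu$ with $\mu(B_k)=\lambda_k$. The set $\cD$ of laws obtained in this way is then dense.

We extend the list of \emph{cells} $B_k$ by subdividing one cell at a time. Before stage $s\geq1$, bounded open cells $B_k$, points $a_k\in B_k$ and masses $\lambda_k$ are defined for $k\leq J_{s-1}$, where $J_{s-1}\geq s$. We set
\[
 T_s:=(s+1)J_{s-1},\qquad J_s:=J_{s-1}+T_s^4 .
\]
Let $g_s$ be a gauge, at least as large as all earlier ones, for which \eqref{eq-cost} holds with $n=T_s$ and $A=\{a_k:k\leq J_{s-1}\}$.

We choose open boxes $I_k\subset(0,\infty)^M$ for $J_{s-1}<k\leq J_s$, in order, and one coordinate interval at a time. Each interval is bounded and lies above $g_s(R)$, where $R\geq0$ bounds all intervals chosen before, at this or any earlier stage. We also place the intervals so far out that
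\[
 B_k:=\psi_{a_s}(I_k)
\]
has diameter at most $1/s$, and has its closure in $B_s$. These disjoint open sets are the \emph{children} of $B_s$. We give each of them the mass $\lambda_k:=\lambda_sT_s^{-4}$, and pick $a_k\in B_k$.

Now choose an initial ball according to its mass, and descend indefinitely to a uniformly random child. The resulting nested cells have exactly one common point. Its law $\mu$ satisfies $\mu(B_k)=\lambda_k$ for all $k$. For every $s$, the cells $B_s,\dots,B_{J_{s-1}}$ are disjoint and have total mass $1$. Since $\lambda_k\to0$, the law $\mu$ is atomless.

\smallskip\noindent\emph{Proof of {\rm(ii)}.}
For large $N$, define $s\geq2$ by $T_{s-1}<N\leq T_s$, so that $s\to\infty$ as $N\to\infty$. We call the children of $B_s,\dots,B_{J_{s-2}}$ the \emph{$N$-cells}. They are disjoint and have total mass $1-\lambda_{s-1}$, and each has mass at most $T_s^{-4}\leq N^{-4}$. Points in distinct $N$-cells, listed by increasing cell index, satisfy the hypotheses of Theorem \ref{thm-lower} with the gauge $g_s$ and with
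\[
 J=J_{s-2}=T_{s-1}/s\leq N/s .
\]

Let $\cG_N$ be the set of training data $(X,\omega)$ for which some subfamily of the inputs lies in pairwise distinct $N$-cells, and its labels, listed in this order, form a word with $\nu\geq(\kappa(p)-\epsilon/2)N$. This set is open. If $s\geq2/\epsilon$, then \eqref{eq-main} holds on $\cG_N$. Indeed, this follows from \eqref{eq-cost} for $K\leq N$, and is trivial for $K>N$.

The probability that two inputs share an $N$-cell is at most $N^{-2}$. Since $\lambda_{s-1}\to0$, Hoeffding's inequality shows that the number $N'$ of inputs in $N$-cells is at least $(1-\epsilon/4)N$, except with exponentially small probability. Conditionally on the inputs, the corresponding word has independent letters with law $p$. By Lemma \ref{lem-random}, it satisfies $\nu\geq\kappa(p)N'-\epsilon N/4$, again except with exponentially small probability. Hence, $\P(\cG_N)\geq1-2N^{-2}$ for large $N$, and (ii) follows from the Borel--Cantelli lemma.

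\smallskip\noindent\emph{Proof of {\rm(i)}.}
Let $\cO_k$ be the set of laws $\mu$ with the following two properties. First, $\P(x_1=x_2)<1/k$. Second, for some $N\geq k$, there is an open set of training data of probability greater than $1-2^{-k}$ on which \eqref{eq-main} holds with $\epsilon=1/k$.

The maps $\mu\mapsto(\mu\otimes p)^{\otimes N}$ are weakly continuous, so $\cO_k$ is open by the portmanteau theorem. By the proof of (ii), it contains $\cD$. Thus, $\bigcap_k\cO_k$ is a dense $G_\delta$ set of atomless laws. For $\mu$ in this set, let $n_k$ be a sample size as in the definition of $\cO_k$. One more application of the Borel--Cantelli lemma proves (i).
\end{proof}

\begin{remark}
The bound \eqref{eq-main} is uniform in $\uZ$. It therefore holds along every orbit of gradient descent or of any other training method, including the orbits escaping to infinity that are discussed in \cite{CME}.
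\end{remark}

\begin{remark}
For ReLU, the lower bound does not extend to all atomless laws. If $\mu$ has compact support and a bounded density, the inputs are $N^{-3}$-separated with probability $1-O(1/N)$, and $O(\sqrt{N\log N})$ parameters suffice by \cite[Theorem 3.1]{VYS}. If a rounding layer is appended, zero loss persists under small perturbations of the inputs. As these laws are dense, the category argument above shows that a generic law also admits zero loss with $K=o(N)$ along another sequence of sample sizes. Hence, the subsequence in Theorem \ref{thm-main}{\rm(i)} cannot be avoided.
\end{remark}

\subsubsection{Comparison with \cite{CME} and with known capacity bounds}\label{sec-compare}

In \cite{CME}, the cost at a stationary point is expressed through the projection of the residual onto a subspace of dimension at least $QN-K$, and its positivity is inferred from the positivity of this dimension. However, the stationary point depends on the data, and the residual may vanish. Theorem \ref{thm-config}(ii) shows that the conclusion does not hold on the whole range $K<QN$; for $Q\geq5$, this can also be seen from \cite{YSJ}. Theorem \ref{thm-main} establishes the conclusion for generic laws below $\kappa(p)N$, with a lower bound on the cost that does not decay with $N$, and for every tame activation. It also shows that for ReLU type activations, no larger constant is possible.

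The closest earlier lower bound is due to Sontag \cite{Sontag}. For certain analytic classes with $K$ parameters, he found open sets of $2K+2$ inputs that cannot be shattered, and he proved a slightly weaker result in the piecewise analytic case. The leading term $N/2$ of the lower bound in Theorem \ref{thm-config}(ii), and the idea of counting dimensions along decision boundaries, go back to his work. Siegel \cite{Siegel} obtained the lower bound $N/6$ for inputs with exponentially small separation. Rapid sequences are a concrete substitute for the indiscernible sequences of model theory, and \eqref{eq-nu} parallels the alternation bounds of Kaplan, Onshuus and Usvyatsov \cite{KOU}.

For arbitrary distinct inputs, Zhang et al.\ \cite{Zhang} fit scalar labels with $2N+M$ parameters, using shared weights. Yun, Sra and Jadbabaie \cite{YSJ} use $4N+O(\sqrt N)$ parameters in a fully connected network. We have borrowed from these works the projection onto a line, the scalar encoding of classes, and the storage of a table between two wide layers. The use of one stored location for two nearby cuts is reminiscent of Baum's construction \cite{Baum}. The sublinear bounds of \cite{VYS,YY} require separated inputs. For exponentially small separation, Yang and Yang \cite{YY} determine $W^2L$ up to constant factors.

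To our knowledge, the new contributions here are the threshold $\kappa(p)$ for generic distributions and the attainment of Sontag's constant $1/2$ by fully connected ReLU networks, for any fixed input dimension and number of classes. The same applies to the sharp order $\sqrt N$ of the second term, and to the formula for the minimal cost in Theorem \ref{thm-config}(iii).

\end{document}
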